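# The Torch Problem on a Network of Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract**

The torch problem asks how quickly a group of people with one torch can get across a narrow bridge. Backhouse and Truong solved it in polynomial time by showing that the order of the crossings can be ignored. We ask how far this extends when the bridge is replaced by a fixed network of bridges and islands, and each person has an origin and a destination.

On two islands the problem remains polynomial, even with traffic in both directions and any number of different bridges. On three islands it is strongly NP-hard. Indeed, with identical bridges whose capacity is part of the input, it is strongly NP-hard on every connected simple network of at least three islands, except possibly two bridges in a row. On a star of six bridges, capacity two suffices.

Hardness does not depend on people having different destinations. We exhibit one network of 17 islands, with unequal capacities (some unlimited), on which the problem is NP-hard when everybody makes the same journey and the input is just the list of crossing times, in binary. Finally, every fixed network with capacities at least two admits a polynomial-time approximation scheme.

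---

The network torch problem is as follows.

> A number of islands are joined by two-way bridges. Bridge $e$ has length $\ell.e$ and holds at most $C.e$ people. Each of $N$ people stands on some island and has some island, possibly the same one, as destination. There is a single torch, initially on a given island, and nobody may cross a bridge without it. Person $i$ needs time $\ell.e\times t.i$ to cross bridge $e$, and a group needs the time of its slowest member.
>
> Find a fastest sequence of crossings that leaves everybody at their destination.

With one bridge, and everybody going the same way, this is the capacity-$C$ torch problem. Rote [Rot02] solved it for $C=2$. Backhouse [Bac08] and Backhouse and Truong [BT15] solved it for all $C$ in time $O(N^2)$. These solutions rest on one idea: optimise over *bags* of crossings that satisfy some counting conditions, and put the crossings in order afterwards.

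It is tempting to expect a network to reduce to this case, by choosing the best route or by treating each bridge separately. Neither works.

- Let seven people of time 1 choose between a bridge of length 1 and capacity 2 and a parallel bridge of length 2 and capacity 4. They need time 11 using only the first and time 6 using only the second, but time 5 using both.
- Take two bridges in a row, of length 1 and capacity 2, with the torch in the middle. Two people at the ends wish to change places, two people in the middle wish to reach one end each, and all times are 1. One crossing of each bridge in each direction satisfies every counting condition. But none of these four crossings can be made first, and five are needed.

The second example looks like a small boundary effect. We show that it is a computational barrier, and that the barrier appears as soon as there are three islands. Our results are these.

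1. On two islands the problem is solvable in polynomial time (theorem 9).
2. With identical bridges, whose capacity is part of the input, it is strongly NP-hard on every fixed simple network other than a path of at most two bridges. It is also strongly NP-hard on a star of three bridges of capacity 3, and on a star of six bridges of capacity 2 (theorem 19).
3. On one fixed network, with unequal and partly unlimited capacities, it is NP-hard for a common origin and a common destination, the times being given in binary (theorem 25).
4. On every fixed network it has a polynomial-time approximation scheme (theorem 27).

We assume throughout that the network is connected, that lengths are positive, and that every capacity is at least 2, possibly unlimited. We also assume that somebody starts on the torch's island, that $N\ge2$, and that $0\le t.1\le\dots\le t.N$.

The only earlier treatment of a network that we know of is by Thang and Sayson [TS26]. They consider stars with times $1,\dots,N$, several torches and a free choice of destination, and find the optimum when no torch has to come back. Related vehicle-routing problems are NP-hard [Gua98], but there the network grows with the input. On a fixed network with equal times, our problem is easy, because it suffices to count the people of each destination on each island. The hardness proved here comes from the differences in speed. Ideas borrowed from other work are credited where they are used.

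## 1 Outline Strategy

### 1.1 Outline Transformations

1. Section 2 extends the transformation from sequences to bags to all traffic between two islands, and finds an optimal bag by dynamic programming.
2. Section 3 works in the opposite direction. It chooses the crossing times so that only one bag is cheap enough, and shows that putting that bag in order is NP-hard.
3. Section 4 removes the individual origins and destinations. It encodes a route by the *number* of people who share a crossing time.
4. Section 5 divides the people into bands of similar speed and solves each band separately.

### 1.2 Terminology

An *arc* is a bridge with a direction. A *trip* is an arc together with a non-empty set of people that fits on the bridge. Its *leader* is its highest-numbered member, and it is *solo* if it has one member.

Following [BT15], a sequence of trips is *putative* if it obeys the rules and leaves everybody at their destination. One sequence or bag *subsumes* another if its total time is no greater.

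A network is *simple* if no two bridges join the same two islands. The greatest distance between two islands is denoted by $\Delta$.

Our reductions start from the *filling problem*. We are given $n$ items of positive integer sizes $a_1,\dots,a_n$, and integers $q$ and $B$ with $\sum a_i=qB$, all in unary. Can the items be divided into $q$ groups, each of total size $B$? This problem is NP-complete because it contains 3-Partition, which is NP-complete in the strong sense [GJ79]. We may assume that $n\ge q$ and that $B$ and all the sizes are even. A solution amounts to an increasing sequence of sets of items with total sizes $B,2B,\dots,(q-1)B$.

### 1.3 Moving the Torch

We use two variations on the trick that solves the classic four-person puzzle.

**Lemma 1**

(a) If the torch is with person $i$, it can be passed to person $j$ in time at most $3\Delta\times\max(t.i,t.j)$, leaving everybody where they were.

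(b) Suppose the torch is with person 1. Let $T$ be a trip that contains neither 1 nor 2 and whose members are at the start of its arc. Then $T$ can be made, and persons 1 and 2 and the torch restored to their places, in additional time at most $6\Delta\times t.2$.

**Proof** For (a), $i$ walks to $j$, both walk to the place of $i$, and $j$ walks back.

For (b), person 1 walks to person 2, both walk to the end of the arc, and 1 walks to its start. Trip $T$ is made. Then 2 walks to 1, both walk to the original place of 2, and 1 walks home. □

In particular, a putative sequence always exists.

## 2 Sequences Versus Bags on Two Islands

Call the two islands the *left* and *right* banks, the torch being on the left. Trips to the right are *forward* trips and the others are *return* trips. A group always takes the shortest bridge that holds it, so a trip of $k$ people led by $j$ takes time

(2) $\quad c(k,j)\;=\;t.j\times\min\{\ell.e \mid C.e\ge k\}.$

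We use only that $c$ is monotonic in both arguments. Let $D^+$ be the set of people who must go from left to right, and $D^-$ the set who must go from right to left.

### 2.1 Scheduling a Balanced Bag

Consider a bag of trips, with forward trips $F$ and return trips $R$. Let $f.i$ and $r.i$ be the numbers of forward and return trips containing person $i$. Call $i$ a *nomad* if both are positive.

**Definition 3 (Balanced, reduced)** The bag is *balanced* if $|F|-|R|\in\{0,1\}$ and $f.i-r.i$ is $1$ on $D^+$, $-1$ on $D^-$ and $0$ elsewhere. A balanced bag is *reduced* if either

- $|F|=|R|+1$ and every return trip containing a nomad is solo, or
- $|F|=|R|$ and every forward trip containing a nomad is solo. □

The trips of a putative sequence form a balanced bag.

**Lemma 4** Every balanced bag is subsumed by a reduced bag.

**Proof** Remove a nomad from one forward trip and one return trip, discarding any trip that becomes empty. This preserves every $f.i-r.i$ and does not increase the time. Repeat for as long as some such removal keeps $|F|-|R|$ in $\{0,1\}$.

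If the return trip is not solo, a removal changes $|F|-|R|$ by $0$ or $-1$, so it is allowed when the difference is 1. If the forward trip is not solo, the change is $0$ or $1$, so it is allowed when the difference is 0. The final bag is therefore reduced. □

**Lemma 5** Suppose that the torch is on the left, that $|F|=|R|+1$, and that every return trip containing a nomad is solo. Suppose that $f.i-r.i$ is in $\{0,1\}$ for people on the left and in $\{-1,0\}$ for people on the right. Then all the trips can be made in some order.

**Proof** We use induction on $|R|$. Call a trip *ready* if all its members are on the bank where it starts. Anybody on the right who belongs to a forward trip is a nomad. So, with $i$ ranging over the nomads on the right,

$$
\begin{array}{cl}
&\text{number of forward trips that are not ready}\\
\le&\qquad\{\text{ each contains such a nomad }\}\\
&\sum_i f.i\\
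\le&\qquad\{\ f.i\le r.i,\text{ and the return trips of nomads are solo }\}\\
&|R|\ .
\end{array}
$$

Hence some forward trip is ready. This settles the case $|R|=0$, so suppose $|R|>0$.

If some return trip is ready too, make the forward trip and then the return trip. If no return trip is ready, there is no nomad on the right, so every forward trip is ready. Choose any return trip. It has a member $i$ on the left. Since $f.i\ge r.i\ge1$, that member is a nomad and the trip is $\{i\}$. Make a forward trip containing $i$, and then the return trip $\{i\}$.

In both cases the remaining trips satisfy the hypotheses. □

**Theorem 6** If $D^+$ is non-empty, the optimal time equals the least time of a balanced bag.

**Proof** By lemma 4, it suffices to schedule a reduced bag. If $|F|=|R|+1$, apply lemma 5. Otherwise, take a forward trip containing a member of $D^+$. It is solo or contains no nomad, and in either case it is ready. Make it, and apply lemma 5 with the banks exchanged. □

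### 2.2 Dynamic-Programming Solution

We now separate the two directions. The "yield" below plays the role of the "excess" in [BT15].

**Definition 7 (Cover)** A *cover* of a set $D$ is a bag $G$ of trips, all in one direction, in which every member of $D$ occurs. Let $x.i$ be the number of occurrences of person $i$, less one if $i\in D$. The *completion* of $G$ adds, for each $i$, $x.i$ solo trips by $i$ in the opposite direction. The *cost* of $G$ is the time of its completion, and its *yield* is $|G|-\sum_i x.i$.

A cover is *ordered* if its trips can be written $P_1\cup E_1,\ P_2\cup E_2,\ \dots$ so that

- $P_1,P_2,\dots$ divide $D$ into consecutive, possibly empty, segments;
- $E_h$ consists of the $|E_h|$ lowest-numbered people outside $P_h$;
- $|E_h|\ge2$ whenever $P_h$ is empty. □

**Lemma 8** For every cover there is an ordered cover with the same yield and no greater cost.

**Proof** List the trips $T_1,T_2,\dots$ so that their leaders satisfy $j_1\le j_2\le\cdots$. We keep the size of each $T_h$ fixed and maintain $T_h\subseteq\{1..j_h\}$, so no trip ever takes longer than it did initially.

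For $i\in D$, let $\mathit{first}.i$ be the index of the first trip containing $i$. Suppose $i<i'$ are in $D$ and $g=\mathit{first}.i'<h=\mathit{first}.i$. Replace $i'$ by $i$ in $T_g$. If $i'\notin T_h$, also replace $i$ by $i'$ in $T_h$; this is allowed because $i'\le j_g\le j_h$.

The result is a cover. Either $x$ is unchanged, or one unit of it has moved from $i'$ to $i$. The sequence of sums of the members of $T_1,T_2,\dots$ decreases lexicographically. So repetition ends with $\mathit{first}$ monotonic.

Now let $P_h=\{i\in D\mid \mathit{first}.i=h\}$ and $E_h=T_h\setminus P_h$. The cost is the sum over $h$ of the time of $T_h$ plus $\sum_{i\in E_h}c(1,i)$. Replacing $E_h$ by equally many lowest-numbered people outside $P_h$ increases neither term. Finally, a trip with $P_h$ empty and $|E_h|=1$ contributes nothing to the yield and can be discarded. □

Ordered covers are paths in an acyclic graph. Node $(p,y)$ records that $p$ members of $D$ have been placed and that the yield so far is $y$. A trip that places $p'-p$ further members and has $|E_h|=k$ is an edge to $(p',\,y+1-k)$. Its length is its contribution to the cost.

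Only trips that place somebody can raise the yield, and only by one. So a path from $(0,0)$ that ends with non-negative yield keeps $-N\le y\le N$. The graph has $O(N^4)$ edges, and their $O(N^3)$ different lengths take $O(N)$ operations each to compute. We thus obtain cheapest covers for all non-negative yields in $O(N^4)$ operations.

**Theorem 9** On two islands, with arbitrary bridges, origins and destinations, an optimal sequence can be found in polynomial time.

**Proof** Suppose first that $D^+$ is non-empty. Take a forward cover of $D^+$ of yield $y$ and a return cover of $D^-$ of yield $y'$, where $y'\ge0$ and $y-y'\in\{0,1\}$. Their completions together form a balanced bag.

Conversely, every reduced bag has this form. If $|F|=|R|+1$, then $F$ covers $D^+$. Anybody with $x.i>0$ is a nomad, so $R$ contains the solo trips that complete $F$. The remaining return trips partition $D^-$, so they form a cover of some yield $y'\ge0$, and $F$ has yield $y'+1$. The case $|F|=|R|$ is symmetric, with equal yields. So we choose the cheapest such pair of covers and apply the constructions in section 2.1.

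Now suppose that $D^+$ is empty and $D^-$ is not. For each person $a$ on the left, let $a$ cross alone. The instance that remains is of the kind just solved, with the banks exchanged, because $a$ must come back. We claim that the best of these solutions is optimal.

Take the bag of an optimal sequence, and a member $a$ of its first trip. Everybody has $r.i\ge f.i$. Delete the first trip, and remove each of its members other than $a$ from one return trip, discarding empty trips. This saves at least $c(1,a)$ and leaves $|R|-|F|\le1$.

While $|R|<|F|$, delete a forward trip and remove each of its members from one return trip. Each step raises $|R|-|F|$ by at most one, so we stop with $|R|-|F|\in\{0,1\}$. The result is a balanced bag for the instance that remains after $a$ has crossed. The claim follows from theorem 6. □

## 3 Three or More Islands

### 3.1 Forcing a Bag

**Definition 10 (Plan)** A *plan* on a simple network consists of a starting island, a set of *slots*, each labelled with an arc, and an acyclic set of *links* $u\to v$ between slots. The arcs of linked slots $u$ and $v$ must form, in that order, a path through three distinct islands. We require that the labels all lie on one tree, or all lie on one directed cycle. The *degree* of a slot is its number of links.

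An *ordering* lists all the slots so that every link points forwards. It has a *jump* wherever a slot does not start on the island where its predecessor ends. The plan is *feasible* if it has an ordering without jumps that begins on the starting island.

The plan is *sortable* if its links can be listed so that, between two links of one slot, there is never a link of a different slot with the same label. □

If every connected component of the links is a path with pendant slots attached, the plan is sortable. Working along each path, we can list the links of every slot consecutively.

Let $C$ be at least 2 and at least the greatest degree. For each link, introduce a *traveller* whose *route* consists of the two arcs of that link. For each slot of degree $d$, introduce $C-d$ *local* travellers whose route is the arc of that slot. Every slot now has a *crew* of exactly $C$ travellers.

If the plan is sortable, we can rank the travellers so that

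(11) among the travellers whose routes use any given arc, each crew on that arc is consecutive.

To do so, list the links as in the definition. Insert the local travellers of each slot just after one of its links, or at the end if it has none.

**Lemma 12** Take a sortable plan with $\lambda$ links on a simple network whose bridges all have length 1 and capacity $C$. Suppose that $C>3\lambda$, or that the network is a tree and $C$ is at least the greatest degree. Then we can construct people and a time bound such that the bound can be met exactly when the plan is feasible. The construction, and all the numbers in it, are polynomial in $C$ and the size of the plan.

**Proof** Let there be $S$ slots, of which $S_\alpha$ have label $\alpha$. The people are the $N$ travellers, numbered according to (11). Each must go from the start of their route to its end. Put $W=SN+1$ and $t.i=W+i$. The bound is the sum, over all crews, of the leader's time. If the plan is feasible, letting each crew cross in its slot meets the bound.

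Conversely, suppose a putative sequence meets the bound. The bound is less than $(S+1)W$, so there are at most $S$ trips.

We claim that each arc $\alpha$ carries at least $S_\alpha$ trips. On a tree this is clear, because $S_\alpha C$ people must use it. Otherwise, observe that the trips have at most $SC$ places and that there are $SC-2\lambda$ local travellers. A local traveller who avoids their own arc takes at least two places, so at most $2\lambda$ do so. Arc $\alpha$ has at least $S_\alpha C-\lambda$ local travellers. It is therefore used by at least $S_\alpha C-3\lambda>(S_\alpha-1)C$ people, which proves the claim.

So every arc $\alpha$ carries exactly $S_\alpha$ trips. The arcs in use lie on a tree or a directed cycle, so every traveller uses every arc of their route. The trips on $\alpha$ thus partition its $S_\alpha C$ travellers into groups of $C$.

The leader of the $(h+1)$th slowest of these trips is at least as slow as the $(hC+1)$th slowest of these travellers. Equality holds only if the slowest $hC$ travellers fill the slowest $h$ trips. Times are distinct, so meeting the bound requires equality for all $\alpha$ and $h$. By (11), the trips are exactly the crews.

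Finally, the traveller of a link $u\to v$ makes just those two trips, and must make $u$ first. So the sequence is an ordering without jumps. □

It remains to show that feasibility is hard. At any moment in an ordering, $\#\alpha$ denotes the number of slots so far that have label $\alpha$. All the plans below are constructed in polynomial time from an instance of the filling problem.

### 3.2 Three Bridges in a Row

The first construction imitates the alternating stock size problem of Newman, Röglin and Seif [NRS18]. Number the islands $1,2,3,4$, and write $23$ for the arc from 2 to 3.

A *rightward fan of type $(p,p')$* is a slot on $23$, with links from $p$ slots on $12$ and to $p'$ slots on $34$. A *leftward fan* is the mirror image: a slot on $32$, with links from $p$ slots on $43$ and to $p'$ slots on $21$.

**Lemma 13** On a path of three bridges, there is a sortable plan that is feasible exactly when the filling instance is solvable.

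**Proof** Start on island 3. Take one rightward fan of type $(a_i,a_i)$ for each item. Take the following leftward fans: one of type $(0,B)$, $q-1$ of type $(B,B)$, one of type $(B,0)$ and $n-q$ of type $(0,0)$.

Given a solution, begin with the $32$ slot of the fan of type $(0,B)$, and take the items group by group. For item $i$, visit island 1 $a_i$ times, cross $23$, visit island 4 $a_i$ times, and cross $32$. This last slot comes from a fan of type $(0,0)$ within a group, of type $(B,B)$ between groups, and of type $(B,0)$ at the end.

Conversely, take an ordering without jumps. There are $q$ slots on $32$ with incoming links. Just before the $j$th of them, let $A_j$ be the total size of the items whose $23$ slot has occurred. Then

$$jB\;\le\;\#43\;\le\;\#34\;\le\;A_j\;\le\;\#12\;\le\;\#21\;\le\;B+(j-1)B .$$

The second and fifth inequalities hold because the torch must reach an end island before leaving it. The others follow from the links. So $A_j=jB$. □

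### 3.3 Stars

Write $\mathit{in}.x$ for the arc from leaf $x$ to the centre of a star, and $\mathit{out}.x$ for its reverse.

A *ladder from $x$ to $y$* has slots $u_1,\dots,u_k$ on $\mathit{in}.x$ and $v_1,\dots,v_k$ on $\mathit{out}.y$, with links $u_j\to v_j$ and $u_j\to v_{j+1}$. The pairs $(u_j,v_j)$ are its *rungs*. The ladder *borrows from* leaf $w$ if it has an additional slot on $\mathit{in}.w$ with a link to $v_1$. It *repays to* $w$ if it has an additional slot on $\mathit{out}.w$ with a link from $u_k$. In all cases its links form a path.

**Lemma 14** Suppose a plan starts on leaf 1, and its slots at leaves 1 and 2 are the rungs of some ladders from 1 to 2 and some ladders from 2 to 1. In an ordering without jumps, we always have

(15) $\quad\#\mathit{out}.1\le\#\mathit{in}.2\le\#\mathit{out}.2\le\#\mathit{in}.1\le\#\mathit{out}.1+1 .$

The $h$th slots on $\mathit{in}.1$ and $\mathit{out}.2$ form a rung, which we say is *in position $h$*. The $h$th slots on $\mathit{in}.2$ and $\mathit{out}.1$ also form a rung. The rungs of each ladder occur in their own order.

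**Proof** The first and third inequalities follow from the links within rungs, and the other two from the movement of the torch. So the four arcs occur cyclically in the order $\mathit{in}.1,\mathit{out}.2,\mathit{in}.2,\mathit{out}.1$. By induction, each outward slot must then be the partner of the inward slot just before it in this cycle. The link $u_j\to v_{j+1}$ now puts rung $j$ before rung $j+1$. □

In the next two plans, which start on leaf 1, item $i$ is a ladder from 1 to 2 with $a_i$ rungs that borrows from and repays to leaf 3. Because $a_i\ge2$, it borrows before it repays.

**Lemma 16** On a star of three bridges, there is a sortable plan of degree at most 3 that is feasible exactly when the filling instance is solvable.

**Proof** Put $Q=q(B+1)-1$, and call the positions $j(B+1)$, for $0<j<q$, *checkpoints*. In addition to the items, take:

- $q-1$ *spacers*, each a ladder from 1 to 2 with one rung;
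- one ladder from 2 to 1 with rungs $(u'_h,v'_h)$, for $1\le h<Q$;
- for each checkpoint $h$, a slot on $\mathit{in}.3$ with a link to $v'_{h-1}$, and a slot on $\mathit{out}.3$ with a link from $u'_h$;
- one unlinked slot on each of $\mathit{in}.3$ and $\mathit{out}.3$.

Every item and every checkpoint has a slot on $\mathit{in}.3$ and a later slot on $\mathit{out}.3$. Call it *open* between the two.

Given a solution, arrange the items group by group, with a spacer at each checkpoint. Visit leaf 3 just before each slot that needs an $\mathit{in}.3$ slot. The open periods do not overlap, so an $\mathit{out}.3$ slot is always available: first the unlinked one, and then the one most recently released. Just before the final slot, use the last $\mathit{out}.3$ slot and the unlinked $\mathit{in}.3$ slot.

Conversely, take an ordering without jumps. Since $\#\mathit{in}.3\le\#\mathit{out}.3$ and only one $\mathit{out}.3$ slot is unlinked, at most one item or checkpoint is open at a time.

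Suppose that the first and last rungs of an item are in positions $g<g'$, and that $g\le h\le g'$ for a checkpoint $h$. If $g<h$, the item and the checkpoint are both open when $v'_{h-1}$ occurs. If $g=h$, both are open when the $h$th slot on $\mathit{out}.2$ occurs. Both cases are impossible. So each item lies within one of the $q$ runs of $B$ positions that the checkpoints leave. As the sizes sum to $qB$, these runs give a solution. □

**Lemma 17** On a star of six bridges, there is a sortable plan of degree at most 2 that is feasible exactly when the filling instance is solvable.

**Proof** In addition to the items, take:

- $q$ *bins*, each a ladder from 2 to 1 with $B$ rungs that borrows from leaf 4 and repays to leaf 5;
- $q-1$ *joins*, each a slot on $\mathit{out}.6$ with links from a slot on $\mathit{in}.3$ and a slot on $\mathit{in}.5$;
- $q-1$ *forks*, each a slot on $\mathit{in}.6$ with links to a slot on $\mathit{out}.3$ and a slot on $\mathit{out}.4$;
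- one unlinked slot on each of $\mathit{out}.3$, $\mathit{out}.4$, $\mathit{in}.3$ and $\mathit{in}.5$.

Given a solution, interleave the items of the $j$th group with the $j$th bin, visiting leaves 3 and 4 when a ladder needs to borrow. After the last $\mathit{in}.2$ slot of a bin, visit leaves 3, 5 and 6, using a join and a fork. For the last bin, visit leaves 3 and 5 instead and come back by the unlinked slots.

Conversely, take an ordering without jumps, and consider the $j$th time that the torch is on leaf 6. Then $j$ joins and $j-1$ slots on $\mathit{in}.6$ have occurred. If $b$ items have borrowed and $b'$ have repaid,

$$b+j\;\le\;\#\mathit{in}.3\;\le\;\#\mathit{out}.3\;\le\;b'+(j-1)+1 .$$

So every item that has borrowed has repaid. The total size $A_j$ of these items therefore satisfies $\#\mathit{out}.2\le A_j\le\#\mathit{in}.1$.

Next, $j\le\#\mathit{in}.5\le\#\mathit{out}.5$, so at least $j$ bins have repaid and $\#\mathit{in}.2\ge jB$. Also $\#\mathit{in}.4\le\#\mathit{out}.4\le j$, so at most $j$ bins have borrowed and $\#\mathit{out}.1\le jB$. By (15), $jB\le A_j\le jB+1$. Since $B$ and the sizes are even, $A_j=jB$. □

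### 3.4 Cycles

For cycles we adapt the shuffle reduction of Warmuth and Haussler [WH84] and the filter words of Amarilli and Paperman [AP18]. We need three further properties: sortability, bounded degree and, for section 4, tolerance of a fixed number of jumps.

**Lemma 18** Fix $m\ge3$ and $K\ge0$. On a cycle with islands $0,\dots,m-1$, there is a sortable plan of degree at most 4 with the following properties.

(a) If the filling instance is solvable, there is an ordering without jumps that begins and ends on island 0.

(b) If there is an ordering with at most $K$ jumps, the filling instance is solvable.

**Proof** First multiply $B$ and all the sizes by $K+1$. Write $x$ for the arc from $x$ to $x+1$ modulo $m$, and define two *laps*:

$$U=0\,0\,1\,2\cdots(m-1),\qquad V=0\,1\,1\,2\cdots(m-1).$$

A word in $U$ and $V$ defines a *chain* of slots, one for each letter. A doubled letter forms a layer of two slots, and every other letter forms a layer of one. Each slot is linked to every slot in the next layer. No two doubled layers are adjacent, so degrees are at most 4.

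The plan consists of

- the chain $U^{a_i}V^{a_i}$ for each item;
- the *master* chain $\big((VVU)^B(VUU)^B\big)^q$;
- $4qB$ unlinked slots on each of the arcs $2,\dots,m-1$.

To sort the plan, list the links along each chain. Around a doubled layer $\{y,y'\}$ between slots $u$ and $w$, use the order $uy,\ yw,\ uy',\ y'w$. Between two links of a slot, any other link then involves only slots one or two layers away from it. These have different labels because $m\ge3$.

*Proof of (a).* The master becomes a walk if we insert the block $1\,2\cdots(m-1)$ between the two 0s of each $U$, and the block $2\cdots(m-1)\,0$ between the two 1s of each $V$. The inserted 0s and 1s spell $\big((001)^B(011)^B\big)^q$.

Give the $j$th factor $(001)^B$ to the first halves of the items in the $j$th group, one item after another. Give the following factor $(011)^B$ to their second halves. The last 1 of each item lap begins a block $1\,2\cdots(m-1)$, which completes that lap. There are $6qB$ blocks and $2qB$ item laps, so the unlinked slots exactly fill the remaining places.

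*Proof of (b).* From now on, count only the letters 0 and 1. The *height* of a word is its number of 0s minus its number of 1s. Between jumps the two letters alternate, so every prefix of the ordering has height at most $K+1$.

Each of the $6qB$ laps of the master has a doubled letter. Between its two slots there must be a jump or a letter of an item. The items have $6qB$ letters in all. Let $n_j$ be the number of item letters that have occurred when the master completes its $j$th period. Counting before and after that moment gives

$$|n_j-6jB|\le K .$$

At that moment the master has height 0, so the item prefixes have total height at most $K+1$. Item $i$ spells $(001)^{a_i}(011)^{a_i}$. A prefix of this word has some height $h\ge0$, and ends within $3h$ letters of the nearer end of the word. So, if $A_j$ is the total size of the items that are more than half complete,

$$|n_j-6A_j|\le3(K+1).$$

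Hence $|A_j-jB|<K+1$. Both terms are multiples of $K+1$, so $A_j=jB$. □

### 3.5 The Hard Networks

**Theorem 19** Fix a simple network that is not a path of at most two bridges. The torch problem on this network is strongly NP-hard when all bridges have length 1 and a common capacity that is part of the input. It is also strongly NP-hard with unit lengths on a star of three bridges of capacity 3, and on a star of six bridges of capacity 2.

**Proof** The network is a triangle, or it contains a path or a star of three bridges. Combine lemma 12, taking $C=3\lambda+2$, with lemma 18 (for $m=3$ and $K=0$), lemma 13 or lemma 16. For the two fixed capacities, combine the tree case of lemma 12 with lemmas 16 and 17. □

The one simple network left open by theorems 9 and 19 is the path of two bridges. It can be settled if people may rank differently on different bridges.

**Corollary 20** Suppose that the input gives the capacities, and a separate crossing time for each person on each bridge. Then the problem is polynomial on a single bridge and strongly NP-hard on every fixed simple network with at least two bridges.

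**Proof** Only the path with islands $1,2,3$ remains. Each bridge can now have its own ranking, so (11) can be achieved, and lemma 12 holds, without sortability.

Start on island 2. For item $i$, link each of $a_i$ slots on $12$ to each of $a_i$ slots on $23$. Take $q-1$ blocks in which each of $B$ slots on $32$ is linked to each of $B$ slots on $21$. Add $B$ unlinked slots on each of $21$ and $32$.

A solution gives an ordering without jumps: for each group, visit island 1 $B$ times and then island 3 $B$ times. Conversely, consider the moment just before a $j$th block first uses a slot on $21$. Let $A_j$ be the total size of the items that have used a slot on $23$. Then

$$jB\le\#32\le\#23\le A_j\le\#12\le\#21\le jB. \qquad\square$$

## 4 One Origin and One Destination

In this section everybody goes from island $s$ to island $z$, and the torch starts on $s$. If all capacities are equal, the problem reduces to the one solved in [BT15].

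**Lemma 21** If every bridge has capacity $C$, the optimal time is the distance from $s$ to $z$ multiplied by the optimal time for one bridge of length 1 and capacity $C$.

**Proof** Solving the bridges of a shortest path in turn achieves this time. Conversely, let $\theta\ge0$ be less than the distance from $s$ to $z$. The trips that leave or enter the set of islands within distance $\theta$ of $s$ form a putative sequence for one bridge. A trip over $e$ belongs to this sequence for a set of values $\theta$ of measure at most $\ell.e$. Integrate over $\theta$. □

### 4.1 The Network

Take a pentagon with islands $0,\dots,4$. A traveller of a plan from lemma 18 has one of ten routes, from $x$ to $x+1$ or from $x$ to $x+2$. Number these routes $\rho=1,\dots,10$.

Add the islands $s$ and $z$, and two islands $x^-$ and $x^+$ for each $x$. The 17 islands are joined as follows. In the last row, $\rho$ ranges over the routes, $x$ and $y$ are the start and end of route $\rho$, and $k$ takes the two values $31-\rho$ and $31+\rho$.

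| kind | joins | capacity | length |
|---|---|---|---|
| pentagon | $x$ and $x+1$ | 248 | 1 |
| access | $x^-$ and $x$; $x$ and $x^+$ | unlimited | 1 |
| narrow | $s$ and $x^-$; $x^+$ and $z$ | 2 | 15 |
| gate | $s$ and $x^-$; $y^+$ and $z$ | $k$ | $5k$ |

Pentagon and access bridges are *inner*, and the others are *outer*. The gate capacities lie between 21 and 41, so none is a sum of two or more of them. Each capacity determines its route.

### 4.2 The People

Take the plan of lemma 18 with $m=5$ and $K=67\Delta+10$. Form its travellers with $C=4$ and rank them according to (11).

Replace each traveller of route $\rho$ by two consecutive *parties*, of $31-\rho$ and $31+\rho$ people. Each crew now has $4\times62=248$ people. Number the parties $1,\dots,P$ from slowest to fastest, and let $k_j$ be the size of party $j$. Add two *guides*, who are persons 1 and 2.

The *intended* trips are these.

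- Each party takes the two gates whose capacity equals its size, away from $s$ and towards $z$.
- All parties whose routes start at $x$ go together from $x^-$ to $x$. All parties whose routes end at $y$ go together from $y$ to $y^+$.
- Each crew crosses the pentagon arc of its slot.

A trip is *led by* a party if its leader belongs to that party. Let $L_j$ be the total length of the intended trips led by party $j$. These are two gate trips, at most two access trips and at most two pentagon trips. So $L_j\le10k_j+4\le414$.

Put $G=90P+67\Delta$ and $W=G+415$. The guides have time 1, and the members of party $j$ have time $W^{P+1-j}$. The time bound is

$$G+\sum_{j=1}^{P}L_j\,W^{P+1-j}.$$

All these numbers have polynomially many digits.

**Lemma 22** If the filling instance is solvable, the bound can be met.

**Proof** We make exactly the intended trips, together with trips by the guides alone.

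For each party in turn, both guides take the narrow bridge from $s$ to the appropriate $x^-$, one returns, the party takes its gate, and the other guide returns. The guides spend time 45 on each party.

Next make the access trips into the pentagon, using lemma 1(b). The guides walk to island 0, and the crews follow the ordering of lemma 18(a), which brings the torch back to the guides. Make the access trips out of the pentagon, again using lemma 1(b).

The guides then walk to each $y^+$ in turn and send its parties to $z$, at time 45 per party as before. Finally they walk to $z$.

There are at most ten access trips and seven further walks. So the guides spend at most $90P+60\Delta+7\Delta=G$. □

**Lemma 23** In a putative sequence that meets the bound, the trips led by each party are on exactly the intended arcs, once each. Its gate trips carry exactly that party. The pentagon trips led by parties carry exactly the crews.

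**Proof** We use induction on $j$ to prove the first two statements for party $j$, and also that each of its members uses every arc of its route.

By the induction hypothesis, the trips led by each earlier party $i$ have total length $L_i$. Lengths are integers, and $G$ and all the $L_i$ are less than $W$. Comparing digits in base $W$ shows that the trips led by party $j$ have total length at most $L_j$.

Members of party $j$ travel only in trips led by parties $1,\dots,j$, and the outer trips of earlier parties carry nobody else. So party $j$ leaves $s$, and enters $z$, in trips that it leads.

The length of an outer bridge is a multiple of 5. It is at least five times the capacity, with equality only for gates. So the trips of party $j$ out of $s$ have total length at least $5k_j$, and so do its trips into $z$. Since $L_j<10k_j+5$, both are equalities and the party leads no other outer trip.

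At each end the party therefore uses gates of total capacity exactly $k_j$. This means a single gate of capacity $k_j$, which it fills. If its route runs from $x$ to $y$, every member must consequently go from $x^-$ to $y^+$ on inner bridges alone.

In particular, the party uses both its access arcs. If it is intended to lead a trip on one of them, no earlier party leads a trip there, so it must lead one itself. This leaves it at most two pentagon trips to lead. Going from $x$ to $y$ the wrong way round needs at least three backward arcs, and no earlier party leads a trip on a backward arc. So every member uses every arc of the route.

Suppose that $p$ people in parties $1,\dots,j$ have a given pentagon arc on their routes. These parties then lead at least $\lceil p/248\rceil$ trips on that arc. By (11), this is the intended number. So party $j$ leads a trip on each of its intended arcs, and the limit $L_j$ allows no others. This completes the induction.

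Finally, on any pentagon arc, the members of the $h$ slowest crews can use only the $h$ slowest trips, and they fill them. By induction on $h$, each of these trips carries exactly one crew. □

**Lemma 24** If the bound can be met, the filling instance is solvable.

**Proof** By lemma 23, the trips made by guides alone have total length at most $G$.

Suppose that $g$ of them leave $s$ and $r$ enter $s$. The only other trips at $s$ are the $P$ gate trips of the parties, which carry no guide. The torch ends on $z$, so $r=P+g-1$. Both guides end on $z$, so $r\le2g-2$. Hence $g\ge P+1$ and $g+r>3P$.

The same count applies at $z$, with time reversed. Every outer bridge has length at least 15, so the guides spend at least $90P$ on outer bridges. They therefore make at most $67\Delta$ trips of their own on inner bridges.

List the crews in the order in which they cross. The people who replace the traveller of a link $u\to v$ make only those two pentagon trips, and must make $u$ first. So the list is an ordering of the plan.

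At every jump, the trip that actually follows the earlier crew starts on the pentagon and is not the trip of a crew. It is thus an inner trip of the guides, or one of the at most ten access trips led by parties. So there are at most $67\Delta+10=K$ jumps, and lemma 18(b) applies. □

Combining lemmas 22 and 24, we conclude:

**Theorem 25** On the fixed network of section 4.1, it is NP-hard to find the shortest time in which $N$ people can all get from $s$ to $z$. The input consists only of their crossing times, written in binary. □

## 5 Constructing a Near-Optimal Sequence

Fix the islands, bridges and lengths, and scale the lengths so that the shortest is 1. The capacities may be part of the input. Fix $\varepsilon$ with $0<\varepsilon\le1$, and put $k=\lceil26\Delta/\varepsilon\rceil$.

Round every positive time up to a power of $1+\varepsilon$. This costs a factor of at most $1+\varepsilon$, and from now on we use the rounded times.

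We apply the shifting technique of Hochbaum and Maass [HM85] to the logarithms of the times. Let $\mu$ be the least positive number among $t.2,\dots,t.N$, or 1 if there is none. For a *shift* $r\in\{0..k-1\}$, put

$$\theta_b=\mu\,2^{\,r+k(b-1)}\qquad(b\ge1).$$

*Band* 0 consists of the people with time at most $\theta_1$, and so includes persons 1 and 2. For $b\ge1$, band $b$ consists of those with time in $(\theta_b,\theta_{b+1}]$.

From any position of the people and the torch, we construct the *banded solution* in three steps. Let $p$ be the fastest person on the torch's island.

1. Pass the torch from $p$ to person 1, using lemma 1(a).
2. For each non-empty band $b\ge1$, find a cheapest sequence of trips by its members that takes them to their destinations. In this search the torch is ignored, but each trip pays a surcharge of $6\Delta\theta_1$. Carry out these trips using lemma 1(b).
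3. Finish with an optimal sequence for band 0 alone, starting with the torch at person 1.

Each band has $O(k/\varepsilon)$ distinct times. A state of a band need only record the position of the torch and, for each time, destination and island, a number of people. So the searches in steps 2 and 3 are shortest-path problems of polynomial size.

**Lemma 26** If some putative sequence from the given position takes time $\tau$, then for some shift the banded solution takes time at most

$$(1+20\Delta/k)\,\tau+6\Delta\times t.p .$$

**Proof** Split every trip of the sequence into one piece for each band that it meets. For $b\ge1$, the pieces in band $b$ are a candidate for step 2.

The pieces in band 0 become a candidate for step 3 if we pass the torch, by lemma 1(a), whenever it is not where the next piece starts. Each pass is between members of band 0 and so takes time at most $3\Delta\theta_1$. Charge it to the trip just before that piece in the sequence, which has no member in band 0.

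The only exception is a pass before the very first trip. In that case $p$ is in band 0, and passing the torch from person 1 to $p$ takes time at most $3\Delta\times t.p$. Step 1 takes at most the same.

Now consider a trip over a bridge of length $\ell$, whose leader has time $t$ and lies in band $b$. Put $H=\theta_1+\dots+\theta_b$, which is 0 if $b=0$. Its piece in band $b$ takes the same time as the trip. Its other pieces take at most $\ell H$ together. Its surcharges total at most $6\Delta H$, and it is charged at most $3\Delta H$ for a pass. Since $\ell\ge1$ and $\Delta\ge1$, its overhead is at most $10\Delta\ell H$.

Summed over all $k$ shifts, $H$ is the sum of the numbers $\mu2^j$, with $j\ge0$, that are less than $t$. This sum is at most $2t$. So the total overhead, averaged over the shifts, is at most $20\Delta\tau/k$. □

**Theorem 27** On every fixed network, and for every fixed $\varepsilon>0$, a putative sequence whose time is at most $1+\varepsilon$ times the optimum can be found in polynomial time. The capacities, all at least 2, may be part of the input.

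**Proof** Let $\tau^*$ be the optimum for the rounded times. Take the longest prefix of an optimal sequence in which every participant has time greater than $\tau^*/k$. This prefix has fewer than $k$ trips.

The times of its participants lie within a factor $k$ of the slowest of them. There are at most $N$ choices for that slowest time, and each leaves a bounded number of possible times. Up to interchanging people with the same time, destination and position, there are therefore only polynomially many possible prefixes. Try each of them. If it is not already putative, complete it by the banded solution for every shift. Keep the best result.

After the correct prefix, either the optimal sequence has ended or its next trip has a member of time at most $\tau^*/k$. In the latter case $t.p\le\tau^*/k$, and lemma 26 gives a total time of at most

$$(1+26\Delta/k)\,\tau^*\;\le\;(1+\varepsilon)\,\tau^*.$$

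Including the rounding, the factor is $(1+\varepsilon)^2$. Running the algorithm with $\varepsilon/3$ in place of $\varepsilon$ proves the theorem. □

On the networks of theorem 19, the running time cannot also be made polynomial in $1/\varepsilon$ unless P = NP. The optimal times in that theorem are polynomially bounded integers, so such a scheme would compute them exactly.

## 6 Conclusion

The step from sequences to bags is what makes the torch problem tractable. Between two islands it works for arbitrary traffic and arbitrary bridges, after at most one initial trip. With a third island, the cheapest bag may be evident and yet deciding whether it can be put in order is NP-hard. On a larger fixed network the same obstacle arises even when everybody makes the same journey. It obstructs only exact optimisation, since every fixed network admits an approximation scheme.

Three questions remain. We do not know the complexity of two bridges in a row when each person has the same speed on both; corollary 20 needs a different ranking on each bridge. We do not know whether theorem 25 holds with finite fixed capacities, or with times written in unary. Finally, we have made no attempt to reduce the degree of the polynomials in theorems 9 and 27, and the approximation scheme is far from practical.
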